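# Matrix factorials and polynomially varying Krylov iterates: $nd$ steps in $\tilde O(n^\omega d)$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(x)$ be an $n\times n$ polynomial matrix of degree at most $d$ over a field, with $d\ge1$, and let $a_{k+1}=qa_k+h$ with $q\neq0$. The *matrix factorial* $A(a_{N-1})\cdots A(a_0)$ and the iterates $u_{k+1}=A(a_k)u_k$ are the variable-coefficient counterparts of matrix powers and Krylov iterates. Repeated squaring does not apply to them. The standard bound for the product, $\tilde O(n^\omega(d+\sqrt{Nd}))$, comes from the Chudnovskys' 1988 method; $\omega>2$ denotes an exponent of matrix multiplication. We give deterministic algorithms that compute the product in $\tilde O(n^\omega(d+\sqrt{Nd/n}))$ field operations, and all $N$ iterates in $\tilde O(n^\omega d+n^{\omega-1}N)$. For $N\le nd$, both match the usual bound for one product of polynomial matrices of degree $d$, up to logarithmic factors. For bounded $d$ and $N=n$ the cost is $O(n^\omega\log n)$, against $\tilde O(n^{\omega+1/2})$ for the product and $O(n^3)$ for direct iteration. As a consequence, in characteristic zero or greater than $N$, one obtains $N$ terms of a series solution of an $n$-dimensional linear differential system of bounded degree, at an ordinary point, in $\tilde O(n^\omega+n^{\omega-1}N)$ operations. The main idea is to store the coordinates of the state at different times, which halves the matrix dimension while preserving both low degrees and a composition law.

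**Keywords.** Krylov iteration; matrix factorial; linear recurrence with polynomial coefficients.

## 1 Introduction

This paper gives deterministic algorithms for unrolling first-order matrix recurrences with polynomial coefficients. Let $R$ be a commutative ring, let $\sigma(x)=qx+h$ with $q$ a unit of $R$, and let $a_k=\sigma^k(a)$, $k\in\mathbb Z$, be the orbit of a point $a\in R$. The basic examples are $a_k=k$ and $a_k=q^k$. A matrix $A\in R[x]^{n\times n}$ of degree at most $d$, with $d\geq 1$, defines the *transition matrices*

$$\Phi(t,s)=A(a_{t-1})\cdots A(a_{s+1})A(a_s),\qquad t\ge s, \tag{1}$$

where $\Phi(s,s)=I$. The matrix $\Phi(N,0)$ is called a *matrix factorial*. Given $U_0,F_0,\dots,F_{N-1}\in R^{n\times m}$, we also consider the *iterates*

$$U_{k+1}=A(a_k)U_k+F_k,\qquad 0\le k<N. \tag{2}$$

When $A$ is constant and the $F_k$ vanish, these objects are $A^N$ and the Krylov iterates $A^kU_0$.

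We call the orbit *$N$-separated* if $a_k-a_0$ is a unit for $0<k<N$. This holds for instance for $a_k=k$ in $\mathbb Z/p^e\mathbb Z$, with $p$ prime and $N\le p$. Our main results hold over any field, and over any commutative ring in which the orbit is $N$-separated. They state that $\Phi(N,0)$ can be computed in

$$\tilde O\big(n^\omega(d+\sqrt{Nd/n})\big)$$

operations (Theorem 4.1 and Corollary 4.2), and that all of $U_1,\dots,U_N$ can be computed in

$$\tilde O\big(n^\omega d+n^{\omega-1}mN\big)$$

operations (Theorem 5.1). No genericity or invertibility assumption is made on $A$. When $d$ is bounded and $mN\in O(n)$, both costs are in $O(n^\omega\log n)$. For example, this is the cost of the product of $n$ factors

$$(A_0+(n-1)A_1)\cdots(A_0+2A_1)(A_0+A_1)A_0$$

for arbitrary $n\times n$ matrices $A_0,A_1$ over a field.

For a constant matrix, Keller-Gehrig obtained $n$ Krylov iterates in $O(n^\omega\log n)$ operations by repeated squaring [KG85]. Neiger, Pernet and Villard removed the logarithm [NPV24], using kernel bases and Storjohann's high-order lifting [Sto03]. These methods need the same matrix at every step.

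With polynomial coefficients, the reference method for $\Phi(N,0)$ is the baby steps/giant steps algorithm of Chudnovsky and Chudnovsky [CC88]. It was refined in [BGS07, Zie05] and carried over to $a_k=q^k$ in [BY23]. It is a basic step in point counting [BGS07, Har15] and in computations with the $p$-curvature [BCS14]. Its cost is $\tilde O(n^\omega(d+\sqrt{Nd}))$, and we know of no better bound for dense $A$. Our bound replaces $N$ by $N/n$.

For $n$ iterates of one vector in bounded degree, direct iteration costs $O(n^3)$. Taking $n^{(3-\omega)/2}$ baby steps, and then filling in all the giant steps simultaneously, lowers this to $\tilde O(n^{(\omega+3)/2})$. We reach the exponent $\omega$, which cannot be lowered without speeding up matrix multiplication (Section 6.3).

*Overview of the approach.* The algorithm of [NPV24] trades matrix dimension for degree, by passing to a smaller matrix fraction description. The direct analogue here would turn (2) into a recurrence of dimension $n/\ell$ and order $\ell$. Cramer's rule only bounds the degrees of its coefficients by $O(n\ell d)$, which allows a size of order $n^3d$. We therefore compress the function $\Phi$ and never form a smaller recurrence.

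Two properties of $\Phi$ matter. On each diagonal $t-s=j$, it is a polynomial in $a_s$ of degree at most $jd$. Across each time $c$, it factors as $\Phi(t,c)\Phi(c,s)$. So from the first few diagonals one obtains further ones, by multiplying across a few times $c$, called *cuts*, and interpolating.

In Section 3.1 we *fold* $\Phi$ into a function $G_\ell(t,s)$ whose values have dimension $n/\ell$. Near a cut, the $n$ coordinates of the state are laid out over $\ell$ consecutive times, by means of delays that are switched on and off by interpolation polynomials. The diagonals of $G_\ell$ still have low degree, and $G_\ell$ still factors across the cuts. One factorization costs a constant number of $n\times n$ products, and it now yields about $\ell$ values on each of about $\ell$ diagonals. Hence $O(d)$ cuts suffice to double the number of known diagonals from $\Theta(\ell)$, whatever $\ell$ is (Section 3.2). Section 4 alternates this extension with folding, and reads off the transition matrices between consecutive cuts. The resulting algorithm never divides by a quantity that depends on $A$, and Section 5 derives all the iterates from it by differentiation.

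The closest earlier work is Villard's division-free determinant algorithm [Vil26], which builds on [KV04]. The organization in levels is found there: a projected sequence is kept exactly, as polynomials in a parameter, and is alternately lengthened and projected further. That sequence comes from the powers of a single matrix, and it is lengthened by solving a block Hankel system. Here the parameter moves at each step, so the Hankel structure is lost. The folding is the new ingredient, and it leaves no system to solve. Factoring an input-output map through the state at a given time is classical in system theory [DV98]. Recovering baby steps from their values is an idea of [BGS07].

*Differential systems and extensions.* Section 6 treats power series solutions of linear differential systems. In bounded degree, at an ordinary point, and in characteristic zero or greater than $N$, the cost of $N\ge n$ terms drops from $O(n^2N)$ to $\tilde O(n^{\omega-1}N)$. This matches high-order lifting for algebraic systems. That section also treats reachability matrices of time-varying control systems, and states the limits of the method.

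*Computational model.* We count additions, subtractions, multiplications and inversions of units in $R$. Over a field we also count zero tests. We fix $\omega>2$ such that a bilinear algorithm multiplies $n\times n$ matrices over $R$ in $O(n^\omega)$ operations. The symbol $\tilde O$ hides powers of the logarithms of the parameters, and $\log x$ means $\max(1,\log_2x)$.

*Notation.* Rows and columns are numbered from $0$. Intervals such as $[e,f)$ are sets of integers. A *program* is a straight-line program that uses additions, subtractions, multiplications and constants from $R$. It can be run over any commutative $R$-algebra.

## 2 Interpolation, partial derivatives

We rely on two classical tools, both valid over commutative rings.

### 2.1 Evaluation and interpolation

**Lemma 2.1.** *([GG13, Chaps. 8–10].) For polynomials in $R[x]$ of degree less than $D$, each of the following costs $\tilde O(D)$ operations: multiplication, substitution of a polynomial of degree one, evaluation at $D$ points, and interpolation at $D$ points whose pairwise differences are units. Once the points are fixed, each is performed by a program in the coefficients or values. The constants of this program depend only on the points, and are computed within the same bound.*

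For substitution, one splits the polynomial into its low and high halves and recurses.

Our points will always lie on the orbit, where $a_i-a_j=q^j(a_{i-j}-a_0)$. On an $N$-separated orbit, we may thus interpolate at any points $a_k$ whose indices are distinct and differ by less than $N$. Each $\sigma^k$, hence each $a_k$, is obtained by binary powering. This cost is absorbed in all the bounds below.

### 2.2 Partial derivatives

**Lemma 2.2.** *([BS83], with the construction of [Mor85].) If a program of length $T$ computes a polynomial $f\in R[v_1,\dots,v_r]$, then a program of length $O(T)$ computes all the $\partial f/\partial v_i$. The second program is obtained by traversing the first one backwards.*

## 3 Transition matrices via folding

Throughout this section the orbit is $N$-separated, and $n$ and $L$ are powers of two with $L\le n$. We fix integers

$$0=c_0<c_1<\dots<c_z=N,\qquad c_{k+1}-c_k\ge 5L,$$

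called *cuts*. The cuts $c_1,\dots,c_{z-1}$ are *interior*. A *level* is a power of two $\ell\le L$. The parameters $L$ and $z$ will be chosen in Section 4.

### 3.1 Folding the state into time

For each level $\ell$ and each $j\in\mathbb Z$, we define a square polynomial matrix $g_{\ell,j}$ of dimension $n/\ell$. We call it the $j$th *diagonal* at level $\ell$, and we set

$$G_\ell(t,s)=g_{\ell,t-s}(a_s),\qquad t,s\in\mathbb Z.$$

At level $1$, take $g_{1,j}=0$ for $j<0$, $g_{1,0}=I$, and

$$g_{1,j}(x)=A(\sigma^{j-1}(x))\cdots A(\sigma(x))A(x)\qquad(j>0).$$

Thus $G_1(t,s)=\Phi(t,s)$ for $t\ge s$.

To pass from a level $\ell<L$ to the level $2\ell$, let $\mu_1,\nu_1\in R[x]$ be the polynomials of degree less than $2\ell z$ such that, for $0\le i<\ell$ and $\gamma\in\{0,1\}$,

$$\mu_1(a_{c_k-i-\gamma\ell})=\gamma\quad(0\le k<z),\qquad \nu_1(a_{c_k+i+\gamma\ell})=\gamma\quad(0<k\le z). \tag{3}$$

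In each of these two interpolation problems the indices are distinct and differ by at most $N-5L+2\ell-1<N$, so $\mu_1$ and $\nu_1$ exist. Put $\mu_0=1-\mu_1$ and $\nu_0=1-\nu_1$. We call these four polynomials the *masks* of level $\ell$, and omit $\ell$ from the notation. At the points in (3), the mask with subscript $\gamma$ equals $1$ and the other one equals $0$.

Let $S_0$ and $S_1$ consist of the even-numbered and odd-numbered columns of $I_{n/\ell}$, so that $S_0S_0^{\mathsf T}+S_1S_1^{\mathsf T}=I$. Define

$$g_{2\ell,j}(x)=\sum_{\alpha,\beta\in\{0,1\}}\nu_\alpha(\sigma^j(x))\,\mu_\beta(x)\;S_\alpha^{\mathsf T}\,g_{\ell,\,j-(\alpha+\beta)\ell}\big(\sigma^{\beta\ell}(x)\big)\,S_\beta . \tag{4}$$

Evaluating at $x=a_s$ with $j=t-s$ gives

$$G_{2\ell}(t,s)=\sum_{\alpha,\beta\in\{0,1\}}\nu_\alpha(a_t)\,\mu_\beta(a_s)\;S_\alpha^{\mathsf T}\,G_\ell(t-\alpha\ell,\,s+\beta\ell)\,S_\beta . \tag{5}$$

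The odd rows are thus reported $\ell$ steps later, and the odd columns $\ell$ steps earlier. Away from the cuts the masks take uncontrolled values and mix the four blocks. The next lemma shows that the properties we need survive this mixing.

**Lemma 3.1.** *The following hold at every level $\ell$.*

1. *We have $g_{\ell,j}=0$ for $j<0$, and $\deg g_{\ell,j}\le jd+4(\ell-1)z$ for $j\ge0$.*
2. *For $0\le k<z$ and $0\le t,s<\ell$, the entry $(i,i')$ of $G_\ell(c_{k+1}+t,\,c_k-s)$ is the entry $(t+\ell i,\,s+\ell i')$ of $\Phi(c_{k+1},c_k)$.*
3. *For every interior cut $c$ and all $t,s\ge0$,*

$$G_\ell(c+t,\,c-s)=\sum_{0\le i<\ell}G_\ell(c+t,\,c-i)\;G_\ell(c+i,\,c-s). \tag{6}$$

*Proof.* For $\ell=1$, the first two items follow from the definitions, and (6) reads $\Phi(c+t,c-s)=\Phi(c+t,c)\Phi(c,c-s)$. Assume the lemma at a level $\ell<L$.

For item 1, Eq. (4) involves only diagonals of index at most $j$, so $g_{2\ell,j}=0$ if $j<0$. Substituting a power of $\sigma$ does not raise degrees. The two masks add less than $4\ell z$, and $4(\ell-1)z+4\ell z=4(2\ell-1)z$.

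For item 2, take $0\le t,s<\ell$ and $\alpha,\beta\in\{0,1\}$. By (3), a single term of (5) remains in

$$G_{2\ell}(c_{k+1}+t+\alpha\ell,\;c_k-s-\beta\ell)=S_\alpha^{\mathsf T}\,G_\ell(c_{k+1}+t,\,c_k-s)\,S_\beta .$$

The entry $(i,i')$ of this matrix is the entry $(2i+\alpha,2i'+\beta)$ of $G_\ell(c_{k+1}+t,c_k-s)$. By induction, it is the entry $(t+\alpha\ell+2\ell i,\;s+\beta\ell+2\ell i')$ of $\Phi(c_{k+1},c_k)$, as required.

For item 3, note that both conditions in (3) apply at an interior cut $c$. Let $t,s\ge0$, and expand $G_{2\ell}(c+t,c-s)$ by (5). If $t-\alpha\ell<0$, then $\alpha=1$ and $t<\ell$, so the mask $\nu_\alpha(a_{c+t})$ is zero. Similarly, $\mu_\beta(a_{c-s})=0$ if $s-\beta\ell<0$. In every other term, (6) applies to $G_\ell(c+t-\alpha\ell,\,c-s+\beta\ell)$. Therefore

$$G_{2\ell}(c+t,c-s)=\sum_{0\le i<\ell}X_iY_i=\sum_{0\le i<\ell}\ \sum_{\gamma\in\{0,1\}}(X_iS_\gamma)(S_\gamma^{\mathsf T}Y_i),$$

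where

$$X_i=\sum_\alpha\nu_\alpha(a_{c+t})\,S_\alpha^{\mathsf T}\,G_\ell(c+t-\alpha\ell,\,c-i),\qquad Y_i=\sum_\beta\mu_\beta(a_{c-s})\,G_\ell(c+i,\,c-s+\beta\ell)\,S_\beta .$$

Using (3) and (5) again, we find

$$X_iS_\gamma=G_{2\ell}(c+t,\;c-i-\gamma\ell),\qquad S_\gamma^{\mathsf T}Y_i=G_{2\ell}(c+i+\gamma\ell,\;c-s).$$

Since $i+\gamma\ell$ runs through $[0,2\ell)$, this is (6) at level $2\ell$. ∎

### 3.2 Extending a band of diagonals

The *band* $[e,f)$ at level $\ell$ is the list of the $g_{\ell,j}$ with $e\le j<f$. Algorithm `Extend` uses (6) to compute a band about twice as far out as a given one.

---

**Algorithm 1** `Extend`$(\ell,e,w)$

**Input:** the band $[e,e+w)$ at level $\ell$, where $e\ge0$ and $12\ell\le w\le17\ell$

**Output:** the band $[2e+5\ell,\;2e+2w-7\ell)$ at level $\ell$

1. $T\leftarrow[e,\,e+w-\ell)$.
2. By multipoint evaluation, form for all interior cuts $c$ the block matrices
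$$J_c=\big[G_\ell(c+t,c-i)\big]_{t\in T,\ 0\le i<\ell},\qquad K_c=\big[G_\ell(c+i,c-s)\big]_{0\le i<\ell,\ s\in T}.$$
3. Compute $J_cK_c$ for all interior cuts $c$.
4. For each $j$ in the output range:
   - choose $5\ell$ consecutive integers $s$ such that $s\in T$ and $j-s\in T$;
   - interpolate $g_{\ell,j}$ at the points $a_{c-s}$, for these $s$ and all interior cuts $c$, taking as value the block $(j-s,s)$ of $J_cK_c$.

---

**Lemma 3.2.** *Assume that*

$$(2e+2w-7\ell)\,d\le\ell\,(z-5). \tag{7}$$

*Then Algorithm* `Extend` *is correct. It uses $O(z)$ products of $n\times n$ matrices and $\tilde O(n^2z)$ further operations in $R$.*

*Proof.* The blocks at Line 2 lie on the diagonals $t+i$ and $s+i$, which belong to the input band. By (6), the block $(t,s)$ of $J_cK_c$ is $G_\ell(c+t,c-s)=g_{\ell,t+s}(a_{c-s})$. The values used at Line 4 are therefore correct.

Let $M=w-\ell$ be the size of $T$. An index of the output range has the form $j=2e+r$ with $5\ell\le r<2M-5\ell$. The integers $s\in T$ with $j-s\in T$ form an interval of size $\min(r+1,\,2M-1-r)\ge5\ell$, so the choice at Line 4 is possible.

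The $5\ell(z-1)$ indices $c-s$ are distinct, because the cuts are at least $5L$ apart. They differ by at most $N-10L+5\ell-1<N$, so we may interpolate at the corresponding points. By Lemma 3.1 and (7),

$$\deg g_{\ell,j}\le\ell(z-5)+4(\ell-1)z<5\ell(z-1).$$

Hence the interpolant is $g_{\ell,j}$.

For the cost, $J_c$ has $n$ columns and $Mn/\ell\le16n$ rows, and $K_c$ has the transposed shape. Line 3 thus takes $O(z)$ products of $n\times n$ matrices. The input and output bands contain $O(\ell)\cdot(n/\ell)^2=O(n^2/\ell)$ scalar polynomials, all of degree less than $5\ell z$. Each is evaluated or interpolated at $O(\ell z)$ points. By Lemma 2.1, Lines 2 and 4 cost $\tilde O(n^2z)$. ∎

## 4 Matrix factorials

The general algorithm has two phases. The first climbs from level $1$ to level $L$, keeping the band $[0,12\ell)$ at level $\ell$. The second is needed only for long products. It stays at level $L$ and moves a band of fixed width outwards, until the band contains the distances between consecutive cuts.

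---

**Algorithm 2** `MatrixFactorial`$(A,\sigma,a,N)$

**Input:** $A\in R[x]^{n\times n}$ of degree at most $d$, with $d\ge1$; an $N$-separated orbit $a_k=\sigma^k(a)$

**Output:** $\Phi(N,0)$

1. If $N<160d$, evaluate $A$ at $a_0,\dots,a_{N-1}$, multiply the values, and return.
2. Pad $A$ with an identity block so that $n$ is a power of two.
3. ▷ *Parameters*
   - $L\leftarrow$ the largest power of two with $L\le n$ and $160Ld\le N$;
   - $b\leftarrow$ the largest power of two with $160b^2Ld\le N$;
   - $\Delta\leftarrow5bL$; $\;z\leftarrow\lfloor N/\Delta\rfloor$; $\;c_k\leftarrow\lfloor kN/z\rfloor$ for $0\le k\le z$.
4. Compute the band $[0,12)$ at level $1$.
5. ▷ *Folding phase.* For $\ell=1,2,4,\dots$ with $\ell<L$:
   - call `Extend`$(\ell,0,12\ell)$, after which the band $[0,17\ell)$ is known;
   - call `Extend`$(\ell,0,17\ell)$, after which the band $[0,27\ell)$ is known;
   - compute the masks by (3), and the band $[0,24\ell)$ at level $2\ell$ by (4).
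6. ▷ *Doubling phase.* Set $e\leftarrow0$. While $e<\Delta-5L$, call `Extend`$(L,e,12L)$ and set $e\leftarrow2e+5L$.
7. Evaluate $G_L(c_{k+1}+t,c_k-s)$ for $0\le k<z$ and $0\le t,s<L$. Assemble the matrices $\Phi(c_{k+1},c_k)$ by Lemma 3.1(2).
8. Return $\Phi(c_z,c_{z-1})\cdots\Phi(c_1,c_0)$.

---

**Theorem 4.1.** *Let $R$ be a commutative ring in which the orbit is $N$-separated, and let $\kappa=d+\sqrt{Nd/n}$. Algorithm* `MatrixFactorial` *is correct, and it uses*

$$O(\kappa\,n^\omega\log N)+\tilde O(\kappa\,n^2)$$

*operations in $R$. This is in $\tilde O(n^\omega d)$ if $N\in O(nd)$, and in $O(n^\omega\log n)$ if $d$ is bounded and $N\in O(n)$. Apart from computing constants that do not depend on the coefficients of $A$, the algorithm is a program in these coefficients.*

*Proof.* Line 1 uses $O(d)$ matrix products and $\tilde O(n^2d)$ further operations. Assume from now on that $N\ge160d$, so that $L$ and $b$ exist. Padding at most doubles $n$.

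We first check the parameters. From $N\ge160b^2Ld$ we get $z\ge32bd$, hence

$$z-5\ge27bd. \tag{8}$$

Moreover $\Delta\le N/z<\Delta+\Delta/z\le\Delta+L$. Each gap $c_{k+1}-c_k$ is the floor or the ceiling of $N/z$, so

$$5L\le\Delta\le c_{k+1}-c_k\le\Delta+L. \tag{9}$$

The assumptions of Section 3 are thus satisfied.

At the start of iteration $\ell$ of Line 5, the band $[0,12\ell)$ at level $\ell$ is known. In the two calls, the left side of (7) is $17\ell d$ and $27\ell d$, so (7) follows from (8). These calls return the bands $[5\ell,17\ell)$ and $[5\ell,27\ell)$. Eq. (4) needs the diagonals $j$, $j-\ell$ and $j-2\ell$, and those of negative index are zero. It therefore gives the band $[0,24\ell)$ at level $2\ell$, which is the invariant for the next iteration. At the end of Line 5, the band $[0,12L)$ at level $L$ is known.

The invariant of Line 6 is that the band $[e,e+12L)$ is known. Indeed, a call returns $[e',e'+12L)$ with $e'=2e+5L$. After $i$ calls we have $e=5(2^i-1)L$, so the loop stops after $\log_2b$ calls, with $e=\Delta-5L$. In each call the left side of (7) is at most $(\Delta+7L)d\le12bLd$, and (7) again follows from (8).

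The final band is $[\Delta-5L,\Delta+7L)$. By (9), Line 7 uses only diagonals in $[\Delta,\Delta+3L)$. By Lemma 3.1(2), it finds every entry of every $\Phi(c_{k+1},c_k)$. The output is therefore correct.

For the complexity, we claim that $z\in O(\kappa)$. If $L<n$, the maximality of $L$ gives $N<320Ld$, so $b=1$ and $z<64d$. If $L=n$, the maximality of $b$ gives $N<640b^2nd$, so $z<128bd$. Since $b\le\sqrt{N/(160nd)}$, the claim follows.

Line 4 is done by evaluating $A$ at $a_0,\dots,a_{11d+10}$, performing $O(d)$ matrix products, and interpolating at $a_0,\dots,a_{11d}$. There are $2\log_2L+\log_2b\in O(\log N)$ calls to `Extend`, whose cost is given by Lemma 3.2. Each use of (3) and (4) takes $O(n^2/\ell)$ polynomial operations in degree $O(\ell z)$, hence $\tilde O(n^2z)$ operations in $R$. Line 7 evaluates $O(n^2/L)$ polynomials of degree $O(Lz)$ at $O(Lz)$ points each, and Line 8 takes $z-1$ products. Summing these costs gives the stated bound.

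Finally, the control flow depends only on $n$, $d$ and $N$. Inversions occur only in computing negative powers of $\sigma$ and the interpolation constants of Lemma 2.1. ∎

Over a field, an orbit that is not $N$-separated is periodic, and the separation assumption can be dropped.

**Corollary 4.2.** *If $R$ is a field, then for every orbit $\Phi(N,0)$ can be computed deterministically within the bound of Theorem 4.1.*

*Proof.* Let $\pi\ge1$ be the least integer with $a_\pi=a_0$, and $\pi=\infty$ if there is none. Put $r=\lceil\sqrt N\rceil$, and evaluate $\prod_{0\le i<r}(x-a_i)$ at $a_r,a_{2r},\dots,a_{r^2}$. The value at $a_{jr}$ is zero exactly when a multiple of $\pi$ lies in $((j-1)r,jr]$. If no value is zero, then $\pi>N$. Otherwise the first zero locates $\pi$ in an interval of length $r$, which we scan. This costs $\tilde O(\sqrt N)$, which is within the bound.

If $\pi\ge N$, the orbit is $N$-separated. If $\pi<N$, it is $\pi$-separated, and

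$$\Phi(N,0)=\Phi(N\bmod\pi,\,0)\;\Phi(\pi,0)^{\lfloor N/\pi\rfloor}.$$

Two calls to `MatrixFactorial` and a binary powering finish the computation. ∎

## 5 Computing all the iterates

We now turn to (2). We enlarge the system by two cyclic registers. The first supplies the right-hand sides $F_k$, and the second accumulates a generic linear form in the iterates. The coefficients of this form, which are the iterates, are then recovered by Lemma 2.2.

Assume $m\le n$, and let $\rho=\lceil n/m\rceil$, so that $\rho m<2n$. Let $E_0,\dots,E_{\rho-1}\in R^{\rho m\times m}$ be the block columns of the identity matrix, with subscripts read modulo $\rho$. Let $Z$ be the permutation matrix such that $ZE_k=E_{k+1}$. It also satisfies $E_{k+1}^{\mathsf T}Z=E_k^{\mathsf T}$.

---

**Algorithm 3** `Iterates`$(A,\sigma,a,U_0,F_0,\dots,F_{N-1})$

**Input:** the data of (2), with $m\le n$ and an $N$-separated orbit

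**Output:** $U_1,\dots,U_N$

1. Build the following program, whose inputs are the entries of $m\times n$ matrices of indeterminates $V_0,\dots,V_{N-1}$.
   - Interpolate an $n\times\rho m$ matrix $F(x)$ and a $\rho m\times n$ matrix $V(x)$, of degree less than $\lceil N/\rho\rceil$, such that for $0\le k<N$,
   $$F(a_k)E_k=F_k,\qquad E_{k+1}^{\mathsf T}V(a_k)=V_k .$$
   - Compute $\hat\Phi\leftarrow$ `MatrixFactorial`$(\hat A,\sigma,a,N)$, where
   $$\hat A(x)=\begin{bmatrix}Z&0&0\\F(x)&A(x)&0\\0&V(x)&Z\end{bmatrix}.$$
   - Let $Y$ be the bottom block of $\hat\Phi\,[E_0^{\mathsf T}\;\;U_0^{\mathsf T}\;\;0]^{\mathsf T}$, and output $f=\operatorname{tr}(E_N^{\mathsf T}Y)$.
2. By Lemma 2.2, evaluate all partial derivatives of $f$ at $V_0=\dots=V_{N-1}=0$. For $k<N$, the entry $(i,j)$ of $U_k$ is $\partial f/\partial(V_k)_{j,i}$.
3. Compute $U_N$ by one step of (2), and return.

---

**Theorem 5.1.** *Let $R$ be a field, or a commutative ring in which the orbit is $N$-separated. Let $m\ge1$ and $\delta=d+mN/n$. The iterates $U_1,\dots,U_N$ of (2) can be computed deterministically using*

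$$O(\delta\,n^\omega\log N)+\tilde O(\delta\,n^2)\ \subseteq\ \tilde O(n^\omega d+n^{\omega-1}mN)$$

*operations in $R$. If $d$ is bounded and $mN\in O(n)$, the cost is in $O(n^\omega\log n)$.*

*Proof.* If $m>n$, we evaluate $A$ at the $N$ points and apply (2) directly. This costs $O(n^{\omega-1}mN)+\tilde O(n^2(N+d))$, which is within the bound.

Suppose next that $m\le n$ and that the orbit is $N$-separated. We show that Algorithm `Iterates` is correct. Each block column of $F$ and each block row of $V$ is prescribed at the points $a_k$ with $k<N$ in one residue class modulo $\rho$. There are at most $\lceil N/\rho\rceil$ such points, so the interpolation is possible. The orbit remains $N$-separated in the polynomial ring over $R$ generated by the entries of the $V_k$. Theorem 4.1 applies over that ring, so the program computes $\hat\Phi$ as a matrix of formal polynomials in these entries.

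Apply $\hat A(a_0),\hat A(a_1),\dots$ successively to the matrix with blocks $(E_0,U_0,0)$. By induction, after $k$ steps its blocks are $(E_k,U_k,Y_k)$, where $Y_0=0$ and $Y_{k+1}=ZY_k+V(a_k)U_k$. Multiplying the last relation by $E_{k+1}^{\mathsf T}$ gives

$$E_{k+1}^{\mathsf T}Y_{k+1}=E_k^{\mathsf T}Y_k+V_kU_k .$$

Hence $f=\sum_{k<N}\operatorname{tr}(V_kU_k)$, and its partial derivatives are as stated at Line 2.

The matrix $\hat A$ has dimension between $n$ and $5n$. Its degree is at most $\hat d=\lceil\delta\rceil$, since $N/\rho\le mN/n$. As $N/n\le\hat d$, the parameter $\kappa$ of Theorem 4.1 is at most $2\hat d$. The interpolations at Line 1 cost $\tilde O(\delta n^2)$. The length of the program, and the cost of its constants, are thus within the claimed bound. Lemma 2.2 adds only a constant factor.

It remains to treat a field in which the orbit has period $\pi<N$. We find $\pi$ by scanning the orbit. Let $r=\lceil N/\pi\rceil$, and append zero right-hand sides up to length $r\pi<2N$. The $r$ periods use the same matrices. Placed side by side, they form one instance of (2) with $mr$ columns and length $\pi$, on a $\pi$-separated orbit. Its parameter $d+mr\pi/n$ is at most $2\delta$, so the previous cases solve it within the bound.

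We first solve this instance with zero initial values. Its final values are matrices $H_0,\dots,H_{r-1}$ such that

$$U_{(i+1)\pi}=\Pi\,U_{i\pi}+H_i,\qquad \Pi=\Phi(\pi,0).$$

We compute $\Pi$ by Theorem 4.1, and solve this constant recurrence by odd-even reduction. The terms of even index satisfy a recurrence of half the length, with matrix $\Pi^2$ and right-hand sides $\Pi H_{2i}+H_{2i+1}$. The terms of odd index follow by one block product. In total this takes $O(n^\omega\log r+n^{\omega-1}mr)$ operations. Solving the side-by-side instance again, with the initial values $U_{i\pi}$, gives all the iterates. ∎

## 6 Differential systems and reachability

In this section $R$ is a field $\mathbb F$. We derive two consequences of the above algorithms, and then discuss their limits.

### 6.1 Power series solutions

For a linear differential system of dimension $n$ and degree $d$, the coefficient recurrence gives $N$ terms of one solution in $O(dn^2N)$ operations; see [BCOSSS07] for this and other methods. The following bound is smaller by a factor of about $n^{3-\omega}$ when $d$ is bounded and $N\ge n$.

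**Corollary 6.1.** *Let $\mathbb F$ have characteristic zero or greater than $N$. Let $P,Q\in\mathbb F[x]^{n\times n}$ have degree at most $d$, with $d\ge1$ and $P(0)$ invertible, and let $f\in\mathbb F[[x]]^n$ be given modulo $x^N$. From $y(0)$, the solution of*

$$P\,y'=Q\,y+f$$

*can be computed modulo $x^{N+1}$ using $\tilde O((nd)^\omega+(nd)^{\omega-1}N)$ operations in $\mathbb F$.*

*Proof.* Subscripts denote coefficients, with $P_{d+1}=0$ and $y_k=0$ for $k<0$. The coefficient of $x^k$ in the equation gives

$$(k+1)\,y_{k+1}=\sum_{i=0}^{d}P_0^{-1}\big(Q_i-(k-i)P_{i+1}\big)\,y_{k-i}+P_0^{-1}f_k .$$

Let $u_k$ be $k!$ times the column vector with blocks $y_k,y_{k-1},\dots,y_{k-d}$. Then $u_{k+1}=A(k)u_k+F_k$, where $F_k$ has top block $k!\,P_0^{-1}f_k$ and is zero elsewhere. The first block row of $A(x)$ has the blocks $P_0^{-1}(Q_i-(x-i)P_{i+1})$, its subdiagonal blocks are $(x+1)I$, and its other blocks are zero. This matrix has dimension $n(d+1)$ and degree at most one. We apply Theorem 5.1 with $a_k=k$ and $m=1$, and divide by the factorials. ∎

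### 6.2 Reachability matrices

Consider the control system $u_{k+1}=A(a_k)u_k+B(a_k)v_k$, with $B\in\mathbb F[x]^{n\times m}$. The states that can be reached from $u_0=0$ at time $N$ form the column space of

$$\mathcal K=\big[\,\Phi(N,1)B(a_0)\;\;\;\Phi(N,2)B(a_1)\;\;\cdots\;\;B(a_{N-1})\,\big].$$

For constant $A$ and $B$, this is the block Krylov matrix of Kalman's rank test.

**Corollary 6.2.** *If $A$ and $B$ have degree at most $d$, with $d\ge1$, and if $mN\in O(n)$, then $\mathcal K$ and a basis of its column space can be computed using $\tilde O(n^\omega d)$ operations in $\mathbb F$.*

*Proof.* Let $E_0,\dots,E_{N-1}$ be the block columns of $I_{mN}$, and define $Z$ by $ZE_0=0$ and $ZE_k=E_{k-1}$ for $k>0$. Consider the recurrence with matrix

$$\begin{bmatrix}A(x)&B(x)E_0^{\mathsf T}\\0&Z\end{bmatrix}.$$

The initial value $(0,E_k)$ becomes $(0,E_0)$ at time $k$, then $(B(a_k),0)$ at time $k+1$, and finally $(\Phi(N,k+1)B(a_k),0)$ at time $N$. So $\mathcal K$ is the upper right block of a matrix factorial of dimension $O(n)$ and length $O(n)$. We apply Corollary 4.2, followed by fast Gaussian elimination [KG85, Sec. 4]. ∎

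### 6.3 Optimality and limits

Matrix multiplication reduces to both of our problems, already for constant $A$. For $X,Y\in\mathbb F^{n\times n}$ and the $n\times n$ cyclic shift $Z$, consider

$$\begin{bmatrix}0&X&0\\0&I&Y\\0&0&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}Z&0&0\\Y&0&0\\0&X&0\end{bmatrix}.$$

For $N\ge2$, the $N$th power of the first matrix has $XY$ as its upper right block. For the second matrix, the iterates of index $2,\dots,n+1$ of the first unit vector contain the columns of $XY$. In bounded degree, and with a number of steps equal to the dimension, both problems therefore have exactly the exponent of matrix multiplication.

Our bounds count arithmetic operations only, and they leave the exponent $1/2$ of $N$ in long products unchanged. They do not cover implicit recurrences $B(a_k)u_{k+1}=A(a_k)u_k$ at the same cost, since clearing the denominator of $B^{-1}$ can multiply the degree by $n$. We also do not know whether the factor $\log n$ can be removed, as it was for constant matrices in [NPV24].
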